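# Coverability Sets the Price of Unknown Heavy Tails in Tabular Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and unknown transitions, whose rewards have a finite raw $p$-th moment for some $p\in(1,2]$. The learner knows neither $p$ nor a bound on the moment. In bandits, this ignorance costs a polynomial factor in regret. We show that in MDPs the cost is governed by the coverability coefficient $C$, which can be far smaller than $SA$. For horizon at least two and $K\ge SA$ episodes, we determine all worst-case regret guarantees, proportional to the reward scale, that can hold simultaneously across $p$. The characterization is tight in $S$, $A$, $C$ and $K$, up to factors polynomial in the horizon and in logarithms. Up to the same factors, the least possible loss relative to a learner that knows the tails is $\max\{1,KC^2/(SA)^3\}^{1/6}$. Thus, when $K\le (SA)^3/C^2$, one polynomial-time algorithm attains the known-tail rate $(SA)^{1-1/p}K^{1/p}$ for every $p$ at once, with no further assumption on the rewards.

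**INDEX TERMS** Reinforcement learning, heavy-tailed rewards, adaptation, coverability, minimax regret.

## I. INTRODUCTION

Reinforcement learning (RL) is applied in areas such as finance and networking, where rare and very large rewards can decide which policy is best. The usual model for such rewards bounds their $p$-th moment for some $p\in(1,2]$. If the order $p$ and the bound are given, robust versions of optimistic algorithms have regret of order $(SA)^{1-1/p}K^{1/p}$ over $K$ episodes, apart from horizon and logarithmic factors [9]. Both inputs describe events that have seldom been observed, so they are hard to supply.

Park and Lee [17] asked whether RL can keep this rate without prior knowledge of the tails. For multi-armed bandits the answer is negative [16], [21]. An arm that looks poor may hide a huge reward, and guarding against this requires extra exploration. Even with finite variance, an unknown moment bound raises the regret from $K^{1/2}$ to $K^{2/3}$ [21]. Since a bandit is an MDP, this seems to close the question.

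It does not, because two different sizes coincide in a bandit. The cost of *learning* a good policy grows with the number $SA$ of state-action pairs. The cost of *noticing* that large rewards exist grows with the number of places in which a policy can hide them. A policy that is spread over many states cannot hide its large rewards well, even if almost none of those states has yet shown one. We identify the second size as the coverability coefficient $C$ of [14].

In this paper, we give an algorithm for episodic tabular MDPs that takes an exploration budget $B\ge\sqrt{HSAK}$, where $H$ is the horizon, and no information about the rewards or the transitions. For every $p\in(1,2]$, its regret divided by the $L^p$ scale of the rewards is at most

$$
B+K\Big(\frac{SA}{K}+\frac{C}{B}\Big)^{1-1/p}, \tag{1}
$$

up to factors polynomial in $H$ and in logarithms. For $H\ge2$ and $K\ge SA$, we prove that in the worst case over MDPs of coverability at most $C$, every learner is matched, up to such factors, by one choice of $B$. The goal of [17] is therefore attainable up to about $(SA)^3/C^2$ episodes, and a polynomial price appears after that. For bandits this range is trivial, while for bounded $C$ it extends to order $S^3$. For a class of Lipschitz MDPs with continuous exogenous inputs and known $p$, an unknown moment bound does not change the regret exponent at any $K$.

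## II. RELATED WORK

Heavy-tailed bandits were introduced in [2], and heavy-tailed tabular RL in [9]. Later work treats linear function approximation [13] and adversarial losses [19]. These algorithms take the moment order and a moment bound as inputs.

Reference [17] uses the $p$-robust estimator of [4], which can be computed without the moment bound. The estimator still takes $p$ as an input, and its confidence radius still contains the moment. The episodic regret bound in [17, Theorem 4] does not involve the moment, so it cannot hold uniformly in it (see the remark after Theorem 2).

Adaptation in bandits was studied for an unknown range in [12] and for unknown moments in [16]. The closest result to ours is that of Genalti and Metelli [21], who find the trade-off for multi-armed bandits and attain it by explore-then-commit. We use their scale-free notion of regret. With $S=H=1$ and $B\approx A^{1/3}K^{2/3}$, expression (1) recovers their worst-case rate for unknown order and bound.

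Known-tail rates have been recovered under restrictions on the reward laws, such as a sign condition [16], visible tails [23] or, in MDPs, nonnegative losses of finite variance [20]. They are also attainable with full feedback [22]. We assume only a finite moment and observe only the rewards of the actions played.

Coverability was introduced in [14] as a condition for learning with function approximation. Algorithms that collect covering data appear in [11] and [15]. Our task is to find a cover good enough for tail detection within about $\sqrt{SAK}$ episodes. In the range where adaptation is free, this leaves no room for the usual additive $S^2A$ term.

## III. PROBLEM FORMULATION

The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. We regard the step $h$ as part of the state and call $z=(h,s,a)$ a *pair*. There are $d:=HSA$ pairs, and each is visited at most once per episode. Playing $z$ produces a reward and a next state from an unknown law that depends only on $z$. The reward and the next state may be dependent.

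Write $R_z$ for the reward, $r(z)=\mathbb E R_z$ for its mean, and $PV(z)$ for the expectation of a function $V$ at the next state. For $p\in(1,2]$, let

$$
u_p:=\max_z\big(\mathbb E|R_z|^p\big)^{1/p},\qquad q:=\frac{p}{p-1}\ge2 .
$$

We assume that $u_p<\infty$ for some $p$. Rewards may have either sign, and no range for their means is given.

Let $\mu^\pi(z)$ be the probability that policy $\pi$ visits $z$, and put $\mu^\pi(f)=\sum_z\mu^\pi(z)f(z)$. We use the same notation for the mass of a set of pairs. The total mass is $H$. Let $\mu^*$ belong to a fixed optimal policy. A learner that plays $\pi_1,\dots,\pi_K$ has regret

$$
\mathcal R_K:=\sum_{k=1}^K\big(\mu^*(r)-\mu^{\pi_k}(r)\big).
$$

*Definition 1 (Coverability [14]):* Let $w(z):=\max_\pi\mu^\pi(z)$. The coverability of the MDP is

$$
C_{\rm cov}:=\max_{h}\sum_{s,a}w(h,s,a).
$$

We always have $A\le C_{\rm cov}\le\min\{SA,A^H\}$. Given $S,A,H,K$ and a number $C$ in this range, the *profile* of a learner is

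$$
\Phi_p:=\sup\ \mathbb E[\mathcal R_K]/u_p,\qquad p\in(1,2],
$$

where the supremum is over MDPs with $C_{\rm cov}\le C$ and $0<u_p<\infty$. Since $u_p\le u_2$, we have $\Phi_p\ge\Phi_2$. The benchmark is the known-tail rate

$$
\overline\Phi_p:=K\min\{1,SA/K\}^{1/q}.
$$

For a confidence parameter $\delta\in(0,1]$, set $L:=\lceil4\ln(4dK/\delta)\rceil$. Statements about expected regret use $\delta=1/K$. The symbols $\lesssim$ and $\asymp$ hide a factor $c(HL)^c$ with $c$ universal, and $O(\cdot)$ hides only universal constants.

## IV. METHOD

The method uses one Q-learning routine, first to explore and then to learn from clipped rewards. The clipping level is chosen from the data.

*Definition 2 (Levels):* A *level* is $0$ or a number $2^j$ with $j\in\mathbb Z$. For $M>0$, let $\psi_M(x)=\max\{-1,\min\{1,x/M\}\}$. Let $\psi_0=\operatorname{sign}$ and $\psi_\infty=0$. Put $N_0:=\lceil K/d\rceil$. The learner stores the first $N_0$ rewards of each pair, counted from episode 1. A level $M$ is *rejected* once the stored rewards of some pair satisfy

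$$
\sum_i\psi_M(R_i)^2>2L .
$$

Throughout, $\beta:=2^{16}H^3L$.

---

**Algorithm 1** Weighted-Q$(b,M)$

**input** weights $b(z)\ge1$, and a level $M$ or $M=\infty$

1. Set $Q(z)\leftarrow16H$ for all $z$. At all times $V(s)=\max_aQ(s,a)$, and $V=0$ after step $H$.
2. Divide the visits that this call makes to each pair into consecutive *stages* of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$.
3. In each episode, act greedily with respect to $Q$. At each step, record the target $\psi_M(R)+V(s')$.
4. After the episode, for each pair $z$ that has just completed a stage, of length $\ell$, set

$$
Q(z)\leftarrow\min\Big\{Q(z),\ \frac{\text{sum of the targets of the stage}+2\beta b(z)}{\ell}\Big\}.
$$

---

**Algorithm 2** Rank-Q-learning

**input** $K$, $\delta$, and an integer $B\ge\sqrt{dK}$. The algorithm stops when $K$ episodes have been played.

1. **Estimate reachability.** Run Weighted-Q$(1,\infty)$ for $B$ episodes, and let $V$ be its final value function. Let $\widehat P_z$ be the empirical next-state law of the stage that last lowered $Q(z)$, or the zero measure if there is none. By dynamic programming, compute the largest probability $\widehat w(z)$ of visiting $z$ in the model $\widehat P$. Set $\overline w:=3(\widehat w+V(s_1))$.
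2. **Search for large rewards.** Run Weighted-Q$(b_2,\infty)$ for $B$ episodes, with $b_2:=1+d\,\overline w/\|\overline w\|_1$. Sort the rewards of this phase as $R_{(1)}\ge R_{(2)}\ge\cdots$. Rank the pairs from $1$ to $d$ in decreasing order of their largest reward in this phase, with unvisited pairs last. Set

$$
b_3(z):=\frac{d}{\operatorname{rank}(z)},\qquad
M_0:=\max\Big(\{0\}\cup\Big\{\min\Big\{1,\frac{Ki}{HBd}\Big\}R_{(i)}:2L\le i\le HB\Big\}\Big).
$$

3. **Revisit the top pairs.** Run Weighted-Q$(b_3,\infty)$ for $B$ episodes.
4. **Learn.** Before each remaining episode, let $M$ be the smallest level that is at least $M_0$ and is not rejected. Run Weighted-Q$(b_3,M)$, restarting it whenever $M$ changes.

---

The level in Phase 4 is well defined. Large levels are not rejected, and if $0$ is rejected then so are all sufficiently small positive levels. The level never decreases. We call a maximal run of episodes with the same level an *epoch*. The running time is polynomial in $d$ and $K$.

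### A. COMPARISON WITH HEAVY-Q-LEARNING [9] AND $p$-HEAVY-Q-LEARNING [17]

These algorithms seek an upper confidence bound for every mean reward. Without a moment bound, no finite sample provides one. Algorithm 2 allows most pairs to be underestimated. The few pairs at which a large reward was seen receive a large bonus, which also pays for the many pairs at which none was seen. Optimism then holds on average along the optimal policy. If a pair with frequent large rewards is visited often enough to use up this bonus, its own samples reject the current level, and the level rises.

### B. COMPARISON WITH EXPLORE-THEN-COMMIT [21]

In [21], forced exploration estimates every mean. Here it only has to reveal some of the large rewards that an optimal policy would collect, and the means are learned in Phase 4. This is why $C$ replaces $SA$ in the last term of (1). The pooled frequency of large rewards in Phase 2 can be about $C$ times smaller than their frequency under the optimal policy, so $M_0$ alone may be too low. The rank weights and Phase 3 correct for this without losing a power of $C$.

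### C. COMPARISON WITH Q-LEARNING [3], [6]

The stages come from [6], and the $(1+1/H)$ recursion in the analysis comes from [3]. Bonuses of order $1/n$ appear in [7], [10] and [18], and our variance-penalized comparison function is a form of the quasi-optimism of [18]. Exploring with zero rewards follows [5] and [7]. The rejection statistic is the one used to tune Huber's estimator in [8], and a version of it is used for bandits in [16]. The new elements are the rank weights, the reachability weights obtained within the budget $B$, and the averaged optimism of Lemma 5.

## V. REGRET ANALYSIS

We state the upper bound, then the lower bound, and then their consequences.

*Theorem 1 (Total Regret of Rank-Q-learning):* For every MDP of Section III and every integer $B\ge\sqrt{dK}$, with probability at least $1-\delta$, Algorithm 2 satisfies

$$
\mathcal R_K\le O(H^4L^6)\;u_p\Big[B+K\Big(\frac dK+\frac{C_{\rm cov}}{B}\Big)^{1-1/p}\Big]\quad\text{for all }p\in(1,2]. \tag{2}
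$$

Appendix A contains the proof. The algorithm is not given $p$, $u_p$ or $C_{\rm cov}$, and the hidden constant does not depend on $p$. Learning the cover contributes a term $d^2/B^2$ inside the parentheses. This term is at most $d/K$ because $B\ge\sqrt{dK}$, and a regret of order $\sqrt{SAK}$ is unavoidable in any case. Unknown transitions therefore add no further term.

*Theorem 2 (Lower Bounds):* Let $H\ge2$, $A\le C\le\min\{SA,A^H\}$ and $p\in(1,2]$. The following hold for every learner, even one that is given the transitions.

(a) Some MDP with $C_{\rm cov}=A$ and $u_p=1$ forces $\mathbb E[\mathcal R_K]\ge\overline\Phi_p/8$, even if $p$ and $u_p$ are known.

(b) The profile satisfies $\Phi_p\ge\frac{K}{64}\min\{1,C/\Phi_2\}^{1-1/p}$.

Appendix B contains the proof, which adapts the bandit constructions of [2], [12], [16] and [21]. If the instance in (a) is rescaled to have means in $\{0,1\}$, its expected regret is at least $K/4$. So no sublinear bound can be independent of the moment, even when the range of the means is known.

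*Corollary 1 (All Attainable Profiles):* Let $H\ge2$, $K\ge SA$ and $A\le C\le\min\{SA,A^H\}$. For every learner with profile $\Phi$, there is a budget $B$ for which the profile $\Phi'$ of Algorithm 2 satisfies

$$
\Phi'_p\lesssim B+K\Big(\frac{SA}{K}+\frac CB\Big)^{1-1/p}\lesssim\Phi_p\qquad\text{for all }p\in(1,2].
$$

*Corollary 2 (Price of Unknown Tails):* Under the conditions of Corollary 1, for each fixed $p$,

$$
\inf_{\text{learners}}\Phi_p\asymp(SA)^{1-\frac1p}K^{\frac1p}+C^{\frac{p-1}{2p-1}}K^{\frac{p}{2p-1}} . \tag{3}
$$

Moreover,

$$
\inf_{\text{learners}}\ \sup_{p\in(1,2]}\frac{\Phi_p}{\overline\Phi_p}\asymp\max\Big\{1,\frac{KC^2}{(SA)^3}\Big\}^{1/6}. \tag{4}
$$

If $K\le(SA)^3/C^2$, the budget $B=\lceil\sqrt{dK}\rceil$ attains (4). It depends on none of $p$, $u_p$ and $C$.

Appendix C proves both corollaries. Above the threshold, the budget that attains (4) uses $C$. For finite variance, (3) reads $\sqrt{SAK}+C^{1/3}K^{2/3}$. The slow $K^{2/3}$ term from bandits is still present, but the number of states does not multiply it.

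## VI. EXAMPLES

### A. EXOGENOUS STATES

Suppose that the state is $(y,\xi)$. The controlled part $y$, such as a position or a buffer level, takes $m$ values. The exogenous part $\xi$, such as a market or traffic condition, is a Markov chain on $n$ values that the learner cannot influence. As observed in [14], $w(h,y,\xi,a)\le\mathbb P(\xi_h=\xi)$, so $C_{\rm cov}\le mA$ while $S=mn$. By Theorem 1, the default budget gives regret $\lesssim u_p\overline\Phi_p$ for all $p$ whenever $SA\le K\le mAn^3$. The algorithm need not know this decomposition.

### B. CONTINUOUS INPUTS

Now let $\xi\in[0,1]^D$, with $D\ge1$, be drawn at each step $h\ge2$ from an unknown law, independently of everything before it. Assume that every reward law has $L^p$ norm at most $u$. With the supremum norm on $\xi$, assume that mean rewards are $u$-Lipschitz in $\xi$ and that the law of the next $y$ is $1$-Lipschitz in $\ell_1$.

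*Corollary 3 (Continuous Inputs):* In this model, a learner that knows $p$ but not $u$ can guarantee, for every $K\ge2$,

$$
\mathbb E[\mathcal R_K]\le c\,u\,K^{1-1/(D+q)}\ln^6K,
$$

where $c$ depends only on $H,m,A,D$. For $H\ge2$, the exponent of $K$ cannot be lowered even when $u$ is known.

Appendix D contains the proof. The discretization becomes finer as $K$ grows, and it does so fast enough that the second term of (3) never dominates.

## VII. CONCLUSION

In episodic tabular MDPs, the worst-case price of not knowing the reward tails is set by coverability. Up to horizon and logarithmic factors, there is no price for $SA\le K\le(SA)^3/C^2$, and the price grows as $K^{1/6}$ afterwards. These are statements about rates: the powers of $H$ and $L$ are not optimized, and the constants are too large for practical use. The lower bound is a worst case over MDPs of given coverability and is not claimed for each transition kernel. The average-reward setting is not treated.

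## APPENDIX A
### PROOF OF THEOREM 1

Lemmas 1 and 2 describe the data collected in Phases 1–3. Lemma 3 controls the levels. Lemma 4 bounds the regret of an epoch in terms of clipped rewards, with a surplus that comes from the bonus. Lemma 5 shows that this surplus pays for the rewards that clipping removes from the optimal policy.

The right side of (2) is deterministic. It therefore suffices to treat one $p$ at which it is within a factor two of its infimum. Write $u=u_p$, which we may assume is positive and finite, and set

$$
\lambda:=\frac dK+\frac{C_{\rm cov}}B,\qquad\Gamma:=216\beta HL^2=O(H^4L^3).
$$

Since $\mathcal R_K\le2HKu$, we may assume the first two inequalities below. The last two follow from $B^2\ge dK$.

$$
\lambda\le1,\qquad K\ge16HL^2B,\qquad\frac{d^2}{B^2}\le\frac dK,\qquad\frac dB\le\frac BK. \tag{5}
$$

Every weight vector used by the algorithm has $\|b\|_1\le Ld$. Every probabilistic step below is an application of Lemma 6 in Appendix E. There are at most $40d^2K^2$ applications, each failing with probability at most $e^{-L}$. We work on the event that all of them hold, which has probability at least $1-\delta$. A subscript $k$ denotes a value at the start of episode $k$.

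### A. THE EXPLORATION PHASES

*Lemma 1:* Consider one of Phases 1–3, with weights $b$, visit counts $n(z)$ and final value function $V$. Then $V(s_1)\le\Gamma d/(6B)$, and for every policy $\pi$ and every $x\ge1$,

$$
\mu^\pi\{z:n(z)<x\,b(z)\}\le x\Gamma d/B. \tag{6}
$$

*Proof:* The functions $V_k$ take values in $[0,16H]$ and decrease with $k$. Let $\Sigma_h=\sum_kV_k(s_h^k)=\sum_kQ_k(z_h^k)$. The first stage of a pair contributes at most $16H^2$. At later visits, $Q_k$ is at most the candidate value computed from the preceding stage. Lemma 7 gives

$$
\Sigma_h\le(1+1/H)\Sigma_{h+1}+\sum_{z\text{ at step }h}\big(16H^2+12\beta HL\,b(z)\big).
$$

Hence $BV(s_1)\le\Sigma_1\le13e\beta HL\|b\|_1\le\Gamma d/6$.

Apply Lemma 6(a) to $-V_k(s')/(16H^2)$ over the visits in one stage of $z$. These variables are bounded by $1/H$ in absolute value, so

$$
\sum V_k(s')\ge(1-1/H)\sum PV_k(z)-16H^2L .
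$$

Since $V_k\ge V$, the final table satisfies, for each $z$, either $Q(z)=16H$ or $Q(z)\ge b(z)/n(z)+(1-1/H)PV(z)$. With the convention $b/0=\infty$, backward induction gives

$$
V(s_1)\ge\sum_h(1-1/H)^{h-1}\,\mathbb E^\pi\min\Big\{1,\frac{b(z_h)}{n(z_h)}\Big\}\ge\frac{\mu^\pi\{n<xb\}}{ex}.
$$

Together with the bound on $V(s_1)$, this proves (6). $\square$

*Lemma 2:* For every pair, $b_2(z)\ge\max\{1,\ d\mu^*(z)/(\Gamma B\lambda)\}$.

*Proof:* Let $Q$ and $V$ be the final tables of Phase 1. If $Q(z)$ was last lowered by a stage of length $\ell$, then monotonicity of $V_k$ gives

$$
Q(z)\ge\widehat PV(z)+2\beta/\ell. \tag{7}
$$

Fix a target pair $y$ at step $h_y$. Let $F$ and $\widehat F$ be the largest probabilities of reaching $y$, from a state or a pair, under $P$ and $\widehat P$. The function $F$ is deterministic. Applying Lemma 6(a) to $\pm F(s')/(2H)$ in every stage gives

$$
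|\widehat PF(z)-PF(z)|\le\frac{PF(z)}{2H}+\frac{2HL}{\ell}. \tag{8}
$$

Put $\rho_h=(1+1/H)^{h_y-h}\le3$. We claim that for pairs at steps $h\le h_y$,

$$
F\le\rho_h(\widehat F+Q),\qquad\widehat F\le\rho_hF+Q .
$$

Maximizing over actions gives the same inequalities for states, with $V$ in place of $Q$. The claim is clear at step $h_y$ and whenever $Q(z)=16H$. Otherwise, (8) and the claim at step $h+1$ give

$$
F(z)\le(1+1/H)\big(\widehat PF(z)+2HL/\ell\big)\le\rho_h\big(\widehat F(z)+\widehat PV(z)+2HL/\ell\big),
$$

$$
\widehat F(z)\le\rho_{h+1}\widehat PF(z)+\widehat PV(z)\le\rho_hF(z)+\widehat PV(z)+6HL/\ell .
$$

Inequality (7) completes the induction.

At $s_1$, the claim yields $w\le\overline w\le9w+6V(s_1)$. By Lemma 1 and (5),

$$
\|\overline w\|_1\le9HC_{\rm cov}+\Gamma d^2/B\le\Gamma B\lambda .
$$

Since $\overline w\ge w\ge\mu^*$, the lemma follows. $\square$

### B. THE LEVELS

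For a level $M$, define

$$
\phi_M(z)=\mathbb E\psi_M(R_z),\qquad\kappa_M(z)=\mathbb E\psi_M(R_z)^2,\qquad\tau_M(z)=\mathbb E(R_z-M)_+ .
$$

Let $N_k(z)$ count the visits to $z$ before episode $k$, over all phases.

*Lemma 3:* The level $M_k$ of every episode $k$ in Phase 4 satisfies $M_k\le10u(K/d)^{1/p}$ and

$$
\min\{N_k(z),N_0\}\,\kappa_{M_k}(z)<7L\quad\text{for all }z. \tag{9}
$$

*Proof:* Fix $z$ and $n\le N_0$. If some level has $n\kappa_M(z)\ge7L$, there is a largest such level, because $\kappa_M(z)\to0$ as $M\to\infty$. By Lemma 6(b), once $n$ rewards of $z$ are stored, they have $\sum_i\psi_M(R_i)^2\ge5L/2$ at that level. This rejects it and all smaller levels, which proves (9).

Next fix $i\ge2L$. By Markov's inequality and Lemma 6(a), at most $2i/5+L<i$ rewards of Phase 2 exceed $u(5HB/i)^{1/p}$. With $y=Ki/(HBd)$, this gives

$$
\min\{1,y\}R_{(i)}\le\min\{1,y\}\,y^{-1/p}\,u(5K/d)^{1/p}\le5u(K/d)^{1/p}.
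$$

Let $M^+$ be the smallest level that is at least $5u(K/d)^{1/p}$. Then $M_0\le M^+\le10u(K/d)^{1/p}$. Also $N_0\kappa_{M^+}(z)\le(2K/d)(u/M^+)^p\le1$ for all $z$. By Lemma 6(a), the rejection statistic at $M^+$ never exceeds $2+L\le2L$. Hence $M_k\le M^+$. $\square$

Call a pair *hot* at level $M$ if $N_0\kappa_M(z)\ge7L$. Define

$$
\chi_M(z):=\min\{1,b_3(z)\kappa_M(z)\}\cdot\mathbb 1\{z\text{ is hot}\}.
$$

By (9), a hot pair has been visited fewer than $7L/\kappa_M(z)$ times at the start of any episode that uses level $M$.

### C. REGRET WITHIN AN EPOCH

*Lemma 4:* For every epoch $I$, with level $M$,

$$
\sum_{k\in I}\big[\mu^*(\phi_M+\chi_M)-\mu^{\pi_k}(\phi_M)\big]\le O(\Gamma d).
$$

*Proof:* Drop the subscript $M$ and write $b=b_3$. Let $n(z)$ count the visits in the epoch, and let $m(z)=\sum_{k\in I}\mu^{\pi_k}(z)$. Write $n(f)$ and $m(f)$ for the corresponding weighted sums. Lemma 6 gives

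$$
n(z)\le2m(z)+L,\qquad m(z)\le2n(z)+2L. \tag{10}
$$

A hot pair has $n(z)\kappa(z)\le8L$. Any other pair has $\kappa(z)\le7Ld/K$. Therefore $n(\kappa)\le15HLd$ and $n(\chi)\le8L\|b\|_1$, and by (10),

$$
n(\kappa+\chi)+m(\kappa+\chi)=O(\Gamma d). \tag{11}
$$

*Step 1: a comparison function.* Put $\eta=2^{-15}H^{-3}$ and $g=\phi-\kappa+8\chi\in[-2,9]$. Starting from $U=0$ after step $H$, define

$$
v=\eta P(U^2),\qquad W=g+PU-v,\qquad U(s)=\max_aW(s,a),\qquad\gamma(s,a)=U(s)-W(s,a).
$$

These functions are determined at the start of the epoch. Whenever $|U|\le16H$, we have $\eta U^2\le|U|/H$. Backward induction then gives $|W|,|U|\le9(e-1)H\le16H$. In particular, $0\le\gamma\le32H$ and $0\le v\le1$.

For every action $a$, with $z=(s,a)$,

$$
|U(s)|\le\gamma(z)+|g(z)|+(1+1/H)P|U|(z).
$$

Iterate this along a policy $\pi$ and apply the Jensen and Cauchy–Schwarz inequalities. For each $h$, this gives

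$$
\mathbb E^\pi U(s_h)^2\le2e^2H\,\mu^\pi(\gamma^2+g^2)\le64e^2H^2\mu^\pi(\gamma+g^2).
$$

Since $\phi^2\le\kappa\le1$, we have $g^2\le6\kappa+192\chi$. Summing over $h$ and using $64e^2\eta H^3\le1/64$, we obtain

$$
\mu^\pi(v)\le\mu^\pi(\gamma/64+\kappa+3\chi)\quad\text{for every }\pi. \tag{12}
$$

Telescoping gives $U(s_1)=\mu^\pi(g+\gamma-v)$ for every $\pi$. For the optimal policy, (12) then gives $U(s_1)\ge\mu^*(\phi-2\kappa+5\chi)$. Hot pairs have $\kappa\le\chi$, and the others have $\kappa\le7Ld/K$. Hence

$$
\mu^*(\phi+\chi)-14HLd/K\ \le\ U(s_1)\ \le\ \mu^{\pi_k}(\phi+8\chi+\gamma).
$$

In view of (11), it remains to show that $m(\gamma)=O(\Gamma d)$.

*Step 2: optimism.* Apply Lemma 6(a) to $\pm\psi_M(R)$ and $\pm\eta U(s')$. Every completed stage of $z$, of length $\ell$, satisfies

$$
\Big|\sum\big(\psi_M(R)+U(s')-\phi(z)-PU(z)\big)\Big|\le\ell\big(\kappa(z)+v(z)\big)+\beta, \tag{13}
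$$

because $L+L/\eta\le\beta$. We claim that $Q_k\ge W$ throughout the epoch. This holds initially. If it has held so far, then $V_k\ge U$, and by (13) the next candidate value for $z$ is at least

$$
\phi(z)+PU(z)-\kappa(z)-v(z)+\beta b(z)/\ell .
$$

For a hot pair, $\ell\le8L/\kappa(z)$, so $\beta b(z)/\ell\ge8\chi(z)$. For other pairs, $\chi(z)=0$. The candidate is therefore at least $W(z)$, which proves the claim.

*Step 3: the gaps.* At a visit to $z=(s,a)$, we have $Q_k(z)-W(z)=(V_k-U)(s)+\gamma(z)$. In the first stage this is at most $32H$. In a later stage, (13) bounds it by

$$
\frac1\ell\Big(\sum_i(V_{k_i}-U)(s'_i)+3\beta b(z)\Big)+2\big(\kappa(z)+v(z)\big),
$$

where the sum is over the preceding stage, of length $\ell$. The summands are nonnegative by Step 2. With $\Delta_h=\sum_{k\in I}(V_k-U)(s^k_h)\ge0$, Lemma 7 gives

$$
\Delta_h+\sum_{z\text{ at step }h}n(z)\gamma(z)\le(1+1/H)\Delta_{h+1}+\sum_{z\text{ at step }h}\Big[32H^2+18\beta HLb(z)+2n(z)(\kappa+v)(z)\Big].
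$$

Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. With (11), this yields $n(\gamma)\le O(\Gamma d)+6n(v)$. By (10), (11) and (12),

$$
m(\gamma)\le O(\Gamma d)+24\,m(v)\le O(\Gamma d)+\tfrac38\,m(\gamma).
$$

Thus $m(\gamma)=O(\Gamma d)$. $\square$

### D. THE UPPER TAIL OF THE OPTIMAL POLICY

*Lemma 5:* Every level $M$ used in Phase 4 satisfies

$$
\mu^*(\tau_M)\le M\mu^*(\chi_M)+O(\Gamma L^3)\,u\lambda^{1/q}.
$$

*Proof:* *Step 1: reduction to one size and one frequency.* Let $J$ range over the powers of two in $[u/(2K),uK]$. Let $\theta$ range over the numbers $2^j\lambda$ in $[\lambda,1]$. Each grid has at most $L$ points. Define the deterministic quantities

$$
Z_{J,\theta}=\{z:\mathbb P(R_z>J)\ge\theta\},\qquad f_{J,\theta}=\mu^*(Z_{J,\theta}).
$$

Split the integral $\tau_M(z)=\int_M^\infty\mathbb P(R_z>t)\,dt$ into three parts.

- The values $t\le u/K$ contribute at most $u/K\le u\lambda^{1/q}$.
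- The values $t\ge0$ with $\mathbb P(R_z>t)<\lambda$ form a half-line, whose left end $t_0$ has $\mathbb P(R_z>t_0)\le\lambda$. By Hölder's inequality they contribute at most $\mathbb E(R_z-t_0)_+\le u\lambda^{1/q}$.
- Every other $t>M$ is at most $u\lambda^{-1/p}\le uK$. It lies in $(J,2J]$ for a grid point $J\ge M$, and $\mathbb P(R_z>J)\in[\theta,2\theta)$ for a grid point $\theta$.

Consequently, with an empty maximum read as zero,

$$
\mu^*(\tau_M)\le2Hu\lambda^{1/q}+2L^2\max_{J\ge M,\ \theta}J\theta f_{J,\theta}. \tag{14}
$$

Fix $J\ge M$ and $\theta$, and write $Z=Z_{J,\theta}$ and $f=f_{J,\theta}$. We may assume $f>0$, and then $J\theta^{1/p}\le u$. Put $G=56L\Gamma$, so that $f\le H\le G$. If $f^2\theta<G^2\lambda$, then

$$
J\theta f\le uf^{1-2/q}(f^2\theta)^{1/q}\le Gu\lambda^{1/q},
$$

which is within the error term of the lemma. From now on assume

$$
f^2\theta\ge G^2\lambda. \tag{15}
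$$

We will show that $M\mu^*(\chi_M)\ge2L^2J\theta f$. By (14), this completes the proof.

*Step 2: Phase 2 finds part of $Z$.* By (5) and (15), $f\ge Gd/B$. So $x:=fB/(2\Gamma d)\ge1$. Let $n_2$ denote the visit counts of Phase 2, and let $Z'=\{z\in Z:n_2(z)\ge xb_2(z)\}$. By (6), $\mu^*(Z')\ge f/2$. For $z\in Z'$, Lemma 2 and (15) give

$$
\theta n_2(z)\ge\max\Big\{\theta x,\ \frac{\theta f\mu^*(z)}{2\Gamma^2\lambda}\Big\}\ge\max\Big\{\theta x,\ \frac{16L\mu^*(z)}{f}\Big\}. \tag{16}
$$

Let $\mathcal F$ be the set of pairs in $Z$ that return a reward above $J$ in Phase 2. We claim that

$$
\mu^*(\mathcal F)\ \ge\ \sigma:=\min\Big\{\frac f4,\frac{f\theta x}{16L}\Big\}\ \ge\ \min\Big\{\frac f4,\frac{98L\Gamma B}{K}\Big\}. \tag{17}
$$

The second inequality follows from (15) and $\lambda\ge d/K$.

For the first, define a variable $Y$ at each step of Phase 2. Let $Y=\min\{1,\mu^*(z)/\sigma\}$ if the current pair $z$ lies in $Z$ and returns its first reward above $J$ in this phase. Let $Y=0$ otherwise. Suppose that $\mu^*(\mathcal F)<\sigma$. Then $\sum Y<1$ and $\mu^*(Z'\setminus\mathcal F)\ge f/4$. By (16) and the definition of $\sigma$, the conditional means of the variables $Y$ sum to at least

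$$
\sum_{z\in Z'\setminus\mathcal F}\min\Big\{1,\frac{\mu^*(z)}\sigma\Big\}\theta n_2(z)\ge\sum_{z\in Z'\setminus\mathcal F}\frac{16L\mu^*(z)}f\ge4L .
$$

Lemma 6(b) bounds this sum by $2+2L<4L$. This contradiction proves (17).

*Step 3: the pairs found have large weights.* Let $i$ be the number of rewards above $J$ in Phase 2. By (16), the conditional probabilities of such rewards sum to at least $8L$. Lemma 6(b) gives $i\ge2L$. Hence

$$
R_{(i)}>J\ge M\ge M_0\ge\min\{1,Ki/(HBd)\}\,R_{(i)}.
$$

The minimum cannot equal one, so $M\ge KiJ/(HBd)$. Every pair in $\mathcal F$ has rank at most $i$. Therefore

$$
Mb_3(z)\ge\frac{Md}{i}\ge\frac{KJ}{HB}\qquad\text{for }z\in\mathcal F. \tag{18}
$$

*Step 4: Phase 3 limits the effect of the cap in $\chi_M$.* Every $z\in Z$ has $\kappa_M(z)\ge\theta$. By (15), $N_0\theta\ge G^2/H^2\ge7L$, so all these pairs are hot.

Let $\mathcal E$ be the set of hot pairs with $b_3\kappa_M>1$. Since level $M$ is used after Phase 3, each pair in $\mathcal E$ was visited fewer than $7L/\kappa_M(z)<7Lb_3(z)$ times in that phase. By (6), $\mu^*(\mathcal E)\le7L\Gamma d/B$.

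Using $f\ge Gd/B$ and $B/K\ge d/B$ in (17) gives $\sigma\ge14L\Gamma d/B$. Thus $\mu^*(\mathcal F\setminus\mathcal E)\ge\sigma/2$. On this set $\chi_M=b_3\kappa_M\ge b_3\theta$. By (17), (18) and (5),

$$
M\mu^*(\chi_M)\ge\frac\sigma2\cdot\frac{KJ\theta}{HB}\ge J\theta\min\Big\{\frac{fK}{8HB},\frac{49L\Gamma}{H}\Big\}\ge2L^2J\theta f .\qquad\square
$$

### E. COMPLETING THE PROOF

For every level $M$, including $M=0$, we have $\mathbb P(|R_z|>M)\le\kappa_M(z)$. Hölder's inequality then gives

$$
M\phi_M-u\kappa_M^{1/q}\ \le\ r\ \le\ M\phi_M+\tau_M .
$$

By Lemma 5, an episode $k$ of Phase 4 with level $M$ has regret at most

$$
M\big[\mu^*(\phi_M+\chi_M)-\mu^{\pi_k}(\phi_M)\big]+O(\Gamma L^3)u\lambda^{1/q}+u\,\mu^{\pi_k}\big(\kappa_M^{1/q}\big). \tag{19}
$$

The positive levels of distinct epochs are distinct powers of two. By Lemma 3 they sum to at most $20u(K/d)^{1/p}$. By Lemma 4, the first term of (19) therefore sums to at most $O(\Gamma)\,uK(d/K)^{1/q}$.

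For the last term, (9) gives $\kappa_{M_k}(z)\le\min\{1,7L/N_k(z)\}+7Ld/K$. The sum of these bounds over all visits is $O(HL^2d)$. Apply Lemma 6(b) to the variables $H^{-1}\sum_h\kappa_{M_k}(z_h^k)$ to obtain $\sum_k\mu^{\pi_k}(\kappa_{M_k})=O(HL^2d)$. Hölder's inequality gives

$$
\sum_k\mu^{\pi_k}\big(\kappa_{M_k}^{1/q}\big)\le(HK)^{1/p}\,O(HL^2d)^{1/q}=O(HL)\,K(d/K)^{1/q}.
$$

Phases 1–3 cost at most $6HBu$. Adding the terms,

$$
\mathcal R_K\le6HBu+O(\Gamma L^3)\,uK\lambda^{1/q}.
$$

Since $\Gamma L^3=O(H^4L^6)$, this proves (2). $\square$

## APPENDIX B
### PROOF OF THEOREM 2

Call a pair a *$\theta$-lottery* if it pays $\theta^{-1/p}$ with probability $\theta$ and zero otherwise. Its $L^p$ norm is one and its mean is $\theta^{1/q}$. Suppose that a pair with zero reward is replaced by a $\theta$-lottery. The two runs of the learner can be coupled to agree until the lottery first pays. The probability that they ever differ is at most $\theta$ times the expected number of visits to that pair in the original MDP.

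*(a)* From $s_1$, every action leads to a uniformly random state. After step 2, all transitions lead to one fixed state. Then $C_{\rm cov}=A$. Let $\theta=\frac14\min\{1,SA/K\}$. For each state $s$ at step 2, choose an action $a_s$ uniformly and independently, and make it a $\theta$-lottery. All other rewards are zero.

Fix $s$ and the choices at the other states, and compare with the MDP that has no lottery at $s$. The expected number of visits to $s$ is $K/S$. Averaged over $a_s$, the two runs therefore differ with probability at most $\theta K/(SA)\le1/4$. The state at step 2 is independent of earlier episodes. So in any episode, the probability of visiting $s$ and playing $a_s$ is at most $\frac1S(\frac1A+\frac14)\le\frac3{4S}$.

The learner thus misses the lottery with probability at least $1/4$ in each episode. Its average regret is at least $K\theta^{1/q}/4\ge\overline\Phi_p/8$.

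*(b)* Since $\Phi_p\ge\Phi_2$, we may assume $\Phi_2\le K/4$. Let $m=\lfloor C/A\rfloor\le\min\{S,A^{H-1}\}$. Choose deterministic transitions under which exactly $\min\{A^{h-1},m\}$ states are reachable at step $h$. Then $C_{\rm cov}=mA\le C$. Call the $mA$ reachable pairs at step $H$ *arms*, and note that $mA-1\ge C/4$. Set

$$
\theta=\tfrac1{16}\min\{1,C/\Phi_2\},\qquad\varepsilon=\theta^{1/q}/2 .
$$

In the first MDP, arm 1 pays $\varepsilon$ and all other rewards are zero. Here $u_2=\varepsilon$, so the other arms are played at most $\Phi_2$ times in expectation. Some arm $i\ne1$ is therefore played at most $\min\{\Phi_2,4\Phi_2/C\}$ times in expectation. By Markov's inequality, it is played at most $K/2$ times with probability at least $1/2$.

In the second MDP, arm $i$ is replaced by a $\theta$-lottery. Then $u_p=1$, and arm $i$ is better than every other arm by at least $\varepsilon$. The runs differ with probability at most $4\theta\Phi_2/C\le1/4$. So with probability at least $1/4$, arm $i$ is played at most $K/2$ times. Hence

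$$
\Phi_p\ge\frac{\varepsilon K}8\ge\frac K{64}\min\{1,C/\Phi_2\}^{1/q}.\qquad\square
$$

## APPENDIX C
### PROOFS OF COROLLARIES 1 AND 2

With $\delta=1/K$, the failure event in Theorem 1 adds at most $2Hu_p$ to the expected regret. The profile of Algorithm 2 therefore satisfies

$$
\Phi'_p\lesssim B+\overline\Phi_p+K(C/B)^{1/q}, \tag{20}
$$

and the right side is within a constant factor of (1).

*Corollary 1.* Take $B=\lceil\max\{\Phi_2,\sqrt{dK}\}\rceil$. Theorem 2(a) gives $\overline\Phi_p\le8\Phi_p$ and $\sqrt{SAK}\le8\Phi_2$. Hence $B\lesssim\Phi_2\le\Phi_p$. Since $B\ge SA\ge C$, we have $C/B\le\min\{1,C/\Phi_2\}$. Theorem 2(b) then bounds the last term of (20) by $64\Phi_p$. $\square$

*Corollary 2.* Put $T_p=C^{1/(q+1)}K^{q/(q+1)}\le K$, the second term in (3). Theorem 2(b) and $\Phi_2\le\Phi_p$ give $\Phi_p\ge\frac K{64}\min\{1,C/\Phi_p\}^{1/q}$. This implies $\Phi_p\ge T_p/64$. With Theorem 2(a), it proves the lower bound in (3). The upper bound is (20) with $B=\lceil\max\{T_p,\sqrt{dK}\}\rceil$.

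Let $\rho$ be the right side of (4), so that $\rho=\max\{1,T_2/\overline\Phi_2\}$. The lower bound in (4) is the case $p=2$ of (3). For the upper bound, take $B=\lceil\max\{T_2,\sqrt{dK}\}\rceil$. Then $B\lesssim\rho\overline\Phi_2\le\rho\overline\Phi_p$ for every $p$, and

$$
\frac{K(C/B)^{1/q}}{\overline\Phi_p}\le\Big(\frac{CK}{T_2\,SA}\Big)^{1/q}\le\rho^{2/q}\le\rho .
$$

If $K\le(SA)^3/C^2$, then $T_2\le\sqrt{SAK}$, and this budget equals $\lceil\sqrt{dK}\rceil$. $\square$

## APPENDIX D
### PROOF OF COROLLARY 3

Divide $[0,1]^D$ into $n^D$ equal cubes, with $n=\lceil K^{1/(D+q)}\rceil$. Let the learner use only $y$ and the cube containing $\xi$. Since $\xi$ is drawn afresh, the observed process is a tabular MDP as in Section III. It has $S=mn^D$, $C_{\rm cov}\le mA$ and $u_p\le u$.

The optimal action values of the continuous MDP are $(H+1)u$-Lipschitz in $\xi$. Acting optimally for the center of each cube therefore loses $O(H^2u/n)$ per episode.

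Run Algorithm 2 with $B=\lceil\max\{\sqrt{dK},K/n\}\rceil$. Since $D\ge1$, we have $C_{\rm cov}/B\le mAn/K\le d/K$. Also $d/K\le2^DHmA\,K^{-q/(D+q)}$. Since $q\ge2$, both $B$ and $K(d/K)^{1/q}$ are at most $K^{1-1/(D+q)}$ times a constant depending on $H,m,A,D$. Theorem 1 gives the upper bound.

For the lower bound, let $K\ge A$ and $n=\lfloor(K/A)^{1/(D+q)}\rfloor$. Use the construction of Theorem 2(a), with $\xi$ uniform on a grid of $n^D$ points with spacing $1/n$. The mean rewards lie between $0$ and $(n^DA/K)^{1/q}\le1/n$, so they are $1$-Lipschitz on the grid. Extend them to $1$-Lipschitz functions with values in $[0,1]$, and use deterministic rewards off the grid. The expected regret is at least

$$
\frac K8\Big(\frac{n^DA}K\Big)^{1/q}\ge2^{-D-3}K\Big(\frac AK\Big)^{1/(D+q)}.\qquad\square
$$

## APPENDIX E
### TECHNICAL LEMMAS

*Lemma 6 (Freedman-Type Bounds, cf. [1]):* Let $(Y_t)$ be adapted with $|Y_t|\le1$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$.

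(a) $\sum_{t\le n}(Y_t-\mathbb E_{t-1}Y_t)\le\sum_{t\le n}\mathbb E_{t-1}Y_t^2+L$. If $Y_t\ge0$, this implies $\sum_{t\le n}Y_t\le2\sum_{t\le n}\mathbb E_{t-1}Y_t+L$.

(b) If $Y_t\ge0$, then $\sum_{t\le n}\mathbb E_{t-1}Y_t\le2\sum_{t\le n}Y_t+2L$.

*Proof:* We have $e^y\le1+y+y^2$ on $[-1,1]$ and $e^{-y}\le1-y/2$ on $[0,1]$. Hence

$$
\exp\sum_{t\le n}\big(Y_t-\mathbb E_{t-1}Y_t-\mathbb E_{t-1}Y_t^2\big)\quad\text{and}\quad\exp\sum_{t\le n}\big(\tfrac12\mathbb E_{t-1}Y_t-Y_t\big)
$$

are nonnegative supermartingales in the respective cases. Apply Ville's inequality. $\square$

To apply the lemma to a given pair, stage or epoch, multiply $Y_t$ by the indicator that step $t$ belongs to it. This indicator is known before the outcome of the step is drawn.

*Lemma 7 (Stage Accounting, cf. [6]):* In one call of Algorithm 1, attach a number $\zeta_i\ge0$ to the $i$-th visit of a pair, and let $\alpha\ge0$. For $j\ge1$, charge each visit in stage $j+1$ the amount $(\sum_{i\in\text{stage }j}\zeta_i+\alpha)/\ell_j$. The total charge is at most $(1+1/H)\sum_i\zeta_i+6HL\alpha$.

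*Proof:* We have $1+1/(2H)\le\ell_{j+1}/\ell_j\le1+1/H$. A completed stage has length at most $K$, so at most $1+3H\ln K\le3HL$ stages are completed. The charges based on stage $j$ total at most $(1+1/H)(\sum_{i\in\text{stage }j}\zeta_i+\alpha)$. Sum over $j$. $\square$
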